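# A One-Potential Convergence Proof for First-Order Multi-Objective Bi-Level Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Lin, Cao, Zhang and Tsang proved that their FORUM algorithm for Multi-Objective Bi-Level Optimization (MOBLO) reaches stationarity and feasibility at the rate $\mathcal O(K^{-1/4}+\Gamma(T))$. Here $K$ and $T$ count the upper-level and lower-level iterations, and $\Gamma$ decays exponentially. Their argument first establishes convergence of the constraint, using lemmas from two other papers, and then feeds that result into an analysis of the objectives. We give a short, self-contained proof that removes the first stage. The length of the update direction controls both stationarity and feasibility, and one descent inequality for one potential controls that length. The proof needs no threshold on $T$, and its constants do not depend on the number of objectives.

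## 1 Introduction

The subject of this paper is the Multi-Objective Bi-Level Optimization (MOBLO) problem

$$
\min_{\alpha\in\mathbb R^n,\ \omega\in\mathbb R^p}F(\alpha,\omega)\quad\text{s.t.}\quad \omega\in\arg\min_{w}f(\alpha,w). \tag{1}
$$

The Upper-Level (UL) objective $F=(F_1,\dots,F_m)^\top$ has smooth, possibly non-convex components. The Lower-Level (LL) objective $f$ is smooth, and strongly convex in $\omega$.

The FORUM algorithm of Ye et al. [1] treats (1) with gradients alone. Its convergence theorem [1, Theorem 1] has to handle an inexact constraint gradient, an unbounded multiplier, and objective weights that change at every step. The original proof first shows that the constraint violation decays geometrically up to an error, by importing Lemma 10 of [2] and Lemma 5 of [3]. It converts this into a bound on the sum of squared constraint gradients. That bound is then inserted into a second descent argument, for the objectives, by means of Hölder's inequality and summation by parts.

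We show that the constraint needs no convergence theory of its own. Let $q$ be the constraint violation and $d_k$ the update direction. At every iterate, $q=\mathcal O(\|d_k\|^2)$, and the norm of the stationarity residual is $\|d_k\|+\mathcal O(\Gamma(T))$. With $\tau=K^{-1/4}+\Gamma(T)$, the potential $\Phi=q+\tau\cdot(\text{weighted UL objective})$ satisfies

$$
\Phi_{k+1}\le\Phi_k-\mu\tau\big(\|d_k\|^2-\mathcal O(\tau)\big),
$$

where $\mu$ is the step size. The whole theorem follows from this inequality, including feasibility of the last iterate. Table 1 compares the two proofs.

*Table 1: Ingredients of the two convergence proofs.*

| Proof | Imported lemmas | Estimates accumulated over the UL iterations | LL iterations |
|---|---|---|---|
| Ye et al. [1] | [2, Lemma 10], [3, Lemma 5] | recursion for $q$; sums of constraint gradients; summation by parts for $F$ | $T\ge C$ |
| This paper | none | one inequality for $\Phi$ | $T\ge1$ |

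Our contributions are as follows.

- We prove Theorem 1 of [1] using only the descent lemma and the basic inequalities of strong convexity.
- The same proof gives stationarity and feasibility at a common iterate, for all $K,T\ge1$, with constants independent of $m$.
- Like the original proof, ours warm-starts the LL iteration. A separate example shows that the theorem is false for a fixed LL initialization.

## 2 Related Works

**Multi-Objective Optimization.** MGDA [4] obtains a common descent direction from a quadratic program over the simplex. Zhou et al. [5] average the resulting weights over time, so that the weighted objective drifts slowly. FORUM adopts this device, and we bound the drift as in [1, 5].

**Bi-Level Optimization.** The multiplier in FORUM comes from the dynamic barrier method of Gong et al. [6]. BOME [2] applies that method to the value-function constraint and obtains the rate $K^{-1/4}$ for one UL objective. Abolfazli et al. [7] apply a similar step to the LL stationarity constraint, using second derivatives.

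The analysis closest to ours is that of Cao et al. [8] for simple bi-level problems, with one objective and exact gradients. They observe that the unbounded multiplier only matters through its product with the constraint gradient. They then combine the descent inequalities of the two levels by solving an implicit inequality. Cortild et al. [9] follow the same route in a stochastic setting. Ahmadi et al. [10] use a linear combination of the two levels as a Lyapunov function for a method with a regularized multiplier. Penalty methods [11] minimize such a combination directly.

The form of our potential and the multiplier estimates are therefore not new. What we add is the reduction of both criteria to $\|d_k\|$, and a weight $\tau$ for which completing one square absorbs both the multiplier and the LL error. No implicit inequality arises.

**Multi-Objective Bi-Level Optimization.** MOML [12] and MoCo [13] rely on hypergradients, which FORUM avoids. The results above do not cover an inexact constraint gradient together with moving weights, and we know of no proof of the FORUM theorem other than its authors'.

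## 3 The FORUM Algorithm

This section recalls the method of [1] and fixes notation.

### 3.1 Reformulation of MOBLO

Write $z=(\alpha,\omega)$, and let $\omega^*(\alpha)$ minimize $f(\alpha,\cdot)$. For $w\in\mathbb R^p$, define

$$
h_w(z)=f(\alpha,\omega)-f(\alpha,w),\qquad q(z)=\max_w h_w(z)=f(z)-f(\alpha,\omega^*(\alpha))\ge0 .
$$

Problem (1) asks to minimize $F$ subject to $q\le0$. FORUM replaces $\nabla q$ by

$$
\nabla h_w(z)=\nabla f(z)-(\nabla_\alpha f(\alpha,w),0),
$$

where $w$ is an approximate LL solution.

### 3.2 Multi-Gradient Aggregation

Let $\Delta^{m-1}$ be the probability simplex.

> **Algorithm 1 (FORUM [1]).** Take $\mu,\eta,\rho>0$, $\beta_k\in(0,1]$, a point $z_0$, and weights $\tilde\lambda^{-1}\in\Delta^{m-1}$. For $k=0,\dots,K-1$:
>
> 1. From $\tilde\omega^0=\omega_k$, run $T$ steps $\tilde\omega^{t+1}=\tilde\omega^t-\eta\nabla_\omega f(\alpha_k,\tilde\omega^t)$. Put $g_k=\nabla h_{\tilde\omega^T}(z_k)$.
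> 2. Choose $\lambda^k\in\Delta^{m-1}$. Put $\tilde\lambda^k=(1-\beta_k)\tilde\lambda^{k-1}+\beta_k\lambda^k$ and $G_k=\sum_i\tilde\lambda_i^k\nabla F_i(z_k)$.
> 3. Put $z_{k+1}=z_k+\mu d_k$, where
>
> $$
> d_k=-(G_k+\nu_kg_k),\qquad \nu_k=\max\Big\{\rho-\frac{\langle G_k,g_k\rangle}{\|g_k\|^2},\,0\Big\}. \tag{2}
> $$

We set $\nu_k=0$ when $g_k=0$. In [1], $g_k$ is written $\nabla\widetilde q(z_k)$, and $\lambda^k$ solves a quadratic program. Our proof applies to every choice of $\lambda^k$.

## 4 Analysis

We work under the two assumptions of [1].

**Assumption 1.** Each $\nabla F_i$ is $L_F$-Lipschitz, and $|F_i|\le M$ and $\|\nabla F_i\|\le M$ everywhere.

**Assumption 2.** The gradient $\nabla f$ is $L_f$-Lipschitz in $z$, and each $f(\alpha,\cdot)$ is $c$-strongly convex.

As in [1], feasibility is measured by $q(z_k)$, and KKT stationarity by

$$
\mathcal K(z_k)=\|G_k+\nu_k\nabla q(z_k)\|^2 .
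$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix positive constants $\rho,B,a_1,a_2,b$ and $0<\eta\le1/L_f$, and put $\Gamma(T)=(1-c\eta)^{T/2}$. For any $K,T\ge1$, run Algorithm 1 with*

$$
a_1K^{-1/2}\le\mu\le a_2K^{-1/2},\qquad \beta_k\le\beta:=bK^{-3/4}\quad(k\ge1),
$$

*and suppose that $q(z_k)\le B$ for $0\le k\le K$. Then*

$$
\frac1K\sum_{k=0}^{K-1}\max\{\mathcal K(z_k),q(z_k)\}=\mathcal O\big(K^{-1/4}+\Gamma(T)\big). \tag{3}
$$

*Moreover, if $k_*$ minimizes $\mathcal K(z_j)$ over $0\le j<K$, then for every $k$ with $k_*\le k\le K$,*

$$
\max\Big\{\min_{j<K}\mathcal K(z_j),\ q(z_k)\Big\}=\mathcal O\big(K^{-1/4}+\Gamma(T)\big). \tag{4}
$$

*The implied constants depend only on $M,L_F,L_f,c,\rho,B,a_1,a_2,b$.*

Appendix A contains the complete proof. Estimate (4) is Theorem 1 of [1], without its condition $T\ge C$, and with three conventions made explicit.

- **The index of $q(z_k)$.** It is unquantified in [1], and it cannot be arbitrary, because $q(z_0)$ does not depend on $K$. Estimate (4) covers both the most stationary iterate and the returned iterate $z_K$.
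- **The step size.** The condition $\mu=\mathcal O(K^{-1/2})$ in [1] means that $\mu$ has this exact order. The last bound in that proof contains both $\mu^{1/2}$ and $(\mu K)^{-1/2}$.
- **The LL initialization.** The analysis in [1] takes $\tilde\omega^0=\omega_k$; see its Lemma 2(c). The pseudocode there also permits $\tilde\omega^0=\omega_0$. Appendix B shows that the theorem does not hold for that option.

## 5 Conclusion

The convergence theorem for FORUM follows from one descent inequality, much as for ordinary gradient descent. A long update direction decreases the potential, and a short one certifies both stationarity and feasibility. This view also explains the parameters in [1]. For $\tau=K^{-1/4}$, the per-step errors $\mu\tau^2$, $\mu^2$ and $\tau\beta$, caused by the multiplier, the curvature and the moving weights, all have order $1/K$.

# Appendix

## A Convergence Analysis

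Write $\kappa=L_f/c$ and $\Gamma=\Gamma(T)\le1$. We use two textbook facts [14]. The *descent lemma* states that $\psi(z+v)\le\psi(z)+\langle\nabla\psi(z),v\rangle+\frac L2\|v\|^2$ whenever $\nabla\psi$ is $L$-Lipschitz. Strong convexity of $f(\alpha,\cdot)$ gives

$$
c\,\|\omega-\omega^*(\alpha)\|\le\sqrt{2c\,q(z)}\le\|\nabla_\omega f(z)\|. \tag{5}
$$

### A.1 Lemmas

The first lemma is a standard property of value functions (cf. [3, 15]). We prove it directly.

**Lemma 1.** *The function $q$ is differentiable, with $\nabla q(z)=\nabla h_{w^*}(z)$ for $w^*=\omega^*(\alpha)$. With $L_q=(2+\kappa)L_f$,*

$$
q(z+v)\le q(z)+\langle\nabla q(z),v\rangle+\tfrac12L_q\|v\|^2 .
$$

*Proof.* Fix $z$ and put $u=\nabla h_{w^*}(z)$. Take any $w$ and put $r=\|w-w^*\|$. By (5), $h_w(z)=q(z)-q(\alpha,w)\le q(z)-\frac c2r^2$. Since $\nabla h_w(z)$ is $2L_f$-Lipschitz in $z$ and $L_f$-Lipschitz in $w$,

$$
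h_w(z+v)\le q(z)+\langle u,v\rangle+L_f\|v\|^2+\big(L_fr\|v\|-\tfrac c2r^2\big).
$$

The bracket is at most $\frac12\kappa L_f\|v\|^2$. Maximizing over $w$ gives the stated inequality with $u$ in place of $\nabla q(z)$. Also $q\ge h_{w^*}$, with equality at $z$, so $q$ is differentiable at $z$ with gradient $u$. ∎

The second lemma measures the LL error against the *computed* gradient $g_k$. This requires no threshold on $T$, because the $\omega$-block of $g_k$ is exact.

**Lemma 2.** *With $r_k=\sqrt{2c\,q(z_k)}$, we have*

$$
r_k\le\|g_k\|\le2\kappa r_k,\qquad \|g_k-\nabla q(z_k)\|\le\kappa\Gamma\|g_k\|.
$$

*Proof.* The $\omega$-block of $g_k$ is $\nabla_\omega f(z_k)$, so (5) gives $r_k\le\|g_k\|$. By the descent lemma and (5),

$$
q(\alpha_k,\tilde\omega^{t+1})\le q(\alpha_k,\tilde\omega^t)-\tfrac\eta2\|\nabla_\omega f(\alpha_k,\tilde\omega^t)\|^2\le(1-c\eta)\,q(\alpha_k,\tilde\omega^t).
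$$

Thus $q(\alpha_k,\tilde\omega^T)\le\Gamma^2q(z_k)$. With $w^*=\omega^*(\alpha_k)$, inequality (5) now gives

$$
\|g_k-\nabla q(z_k)\|\le L_f\|\tilde\omega^T-w^*\|\le\kappa\Gamma r_k\le\kappa\Gamma\|g_k\|.
$$

Finally, $\nabla_\omega f(\alpha_k,w^*)=0$, so $\|\nabla q(z_k)\|=\|\nabla f(z_k)-\nabla f(\alpha_k,w^*)\|\le\kappa r_k$. Hence $\|g_k\|\le2\kappa r_k$. ∎

### A.2 Proof of Theorem 1

**The direction controls both criteria.** Definition (2) gives

$$
\langle g_k,d_k\rangle\le-\rho\|g_k\|^2,\quad\text{with equality if }\nu_k>0. \tag{6}
$$

It also gives $\nu_k\|g_k\|\le M+\rho\|g_k\|$. By Lemma 2, both $\nu_k\|g_k\|$ and $\|d_k\|$ are therefore at most $D:=2M+2\rho\kappa\sqrt{2cB}$.

Cauchy–Schwarz in (6) yields $\rho\|g_k\|\le\|d_k\|$. Also $G_k+\nu_k\nabla q(z_k)=-d_k+\nu_k(\nabla q(z_k)-g_k)$. So Lemma 2 implies

$$
q(z_k)\le\frac{\|d_k\|^2}{2c\rho^2},\qquad \Big|\sqrt{\mathcal K(z_k)}-\|d_k\|\Big|\le\kappa D\Gamma. \tag{7}
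$$

**The descent inequality.** Put $\tilde\lambda^K=\tilde\lambda^{K-1}$, and define

$$
\tau=K^{-1/4}+\Gamma\le2,\qquad \Phi_k=q(z_k)+\tau\sum_{i=1}^m\tilde\lambda_i^kF_i(z_k).
$$

Then $|\Phi_k-q(z_k)|\le M\tau$. The conditions on the parameters give

$$
\mu=\mathcal O(\tau^2),\qquad \beta=\mathcal O(\mu\tau),\qquad \frac1{K\mu}=\mathcal O(\tau^2). \tag{8}
$$

Apply Lemma 1 to $q$ and the descent lemma to each $F_i$. Since $\|\tilde\lambda^{k+1}-\tilde\lambda^k\|_1\le2\beta$, we obtain

$$
\Phi_{k+1}-\Phi_k\le\mu\langle\nabla q(z_k)+\tau G_k,\,d_k\rangle+\tfrac12(L_q+\tau L_F)D^2\mu^2+2M\tau\beta .
$$

By (8), the last two terms are $\mathcal O(\mu\tau^2)$. For the first term, (6), Lemma 2 and $G_k=-d_k-\nu_kg_k$ give

$$
\begin{aligned}
\langle\nabla q(z_k),d_k\rangle&\le-\rho\|g_k\|^2+\kappa D\Gamma\|g_k\|,\\
\langle G_k,d_k\rangle&=-\|d_k\|^2+\rho\nu_k\|g_k\|^2\le-\|d_k\|^2+\rho D\|g_k\|.
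\end{aligned} \tag{9}
$$

Add $\tau$ times the second line to the first. As $\Gamma\le\tau$, the terms containing $g_k$ total at most

$$
-\rho\|g_k\|^2+(\kappa+\rho)D\tau\|g_k\|\le\frac{(\kappa+\rho)^2D^2}{4\rho}\,\tau^2 .
$$

Hence there is a constant $A>0$ such that, for $0\le k<K$,

$$
\boxed{\ \Phi_{k+1}\le\Phi_k-\mu\tau\big(\|d_k\|^2-A\tau\big).\ } \tag{10}
$$

**The two conclusions.** Sum (10), and use $\Phi_0-\Phi_K\le B+4M$ and (8):

$$
\frac1K\sum_{k=0}^{K-1}\|d_k\|^2\le A\tau+\frac{B+4M}{K\mu\tau}=\mathcal O(\tau).
$$

By (7) and $\Gamma^2\le\tau$, this proves (3). In particular $\mathcal K(z_{k_*})=\mathcal O(\tau)$, so (7) gives $\|d_{k_*}\|^2\le A'\tau$ for some constant $A'\ge A$.

Now fix $k$ with $k_*\le k\le K$. Let $j\le\min\{k,K-1\}$ be the largest index with $\|d_j\|^2\le A'\tau$. By (10), the steps $j+1,\dots,k-1$ do not increase $\Phi$, so $\Phi_k\le\Phi_j+A\mu\tau^2$. Since $q(z_j)=\mathcal O(\tau)$ by (7),

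$$
q(z_k)\le q(z_j)+2M\tau+A\mu\tau^2=\mathcal O(\tau).
$$

This proves (4). ∎

**Remark 1.** The geometric estimate [1, Lemma 3(a)] was not needed, but it is easily recovered. The first line of (9) is at most $-\frac\rho2\|g_k\|^2+\mathcal O(\Gamma^2)$. Lemmas 1 and 2 then give $q(z_{k+1})\le(1-c\rho\mu)q(z_k)+\mathcal O(\mu^2+\mu\Gamma^2)$. Hence $q(z_k)\le Be^{-c\rho\mu k}+\mathcal O(\mu+\Gamma^2)$ for all $k\le K$.

**Remark 2.** The experiments in [1] use $\beta_k=(k+1)^{-3/4}$. Theorem 1 allows arbitrary initial weights, so it applies to the part of such a run that begins at $\lfloor K/2\rfloor$. This gives the same rate for $\min_{k<K}\mathcal K(z_k)$ and $q(z_K)$.

## B Synthetic MOBLO with a Fixed LL Initialization

This example plays no part in the proof of Theorem 1. It shows that the theorem cannot be extended to $\tilde\omega^0=\omega_0$.

**Proposition 1.** *There are a problem satisfying Assumptions 1 and 2 and a point $z_0$ with the following property. Fix $\rho>0$, $0<\eta\le1/L_f$ and $T\ge1$, and run Algorithm 1 with $\tilde\omega^0=\omega_0$. For all sufficiently small $\mu$, every iterate satisfies $q(z_k)\le9/8$ and $\mathcal K(z_k)\ge9/5$.*

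*Proof.* Take $m=n=p=1$, $z_0=(0,0)$, $s(\alpha)=\frac12\sin\alpha$ and $R=[0,\pi]\times[-1,1]$. Let $F$ be smooth, compactly supported, and equal to $-2\alpha-\omega$ near $R$. Let

$$
f(\alpha,\omega)=\tfrac12\omega^2-s(\alpha)\chi(\omega),
$$

where $\chi$ is smooth, $\chi(\omega)=\omega$ on $[-1,1]$, $\chi$ and $\chi'$ are bounded, and $|\chi''|\le1$. Both assumptions hold, with $c=\frac12$. The Hessian of $f$ at the origin has norm greater than $1$, so $\eta<1$.

On $R$ we have $q=\frac12(\omega-s)^2\le9/8$ and $G=-(2,1)$, and $\nabla q$ is orthogonal to $(1,s')$. Whatever the multiplier,

$$
\mathcal K\ge\frac{(2+s')^2}{1+s'^2}\ge\frac95 .
$$

It remains to show that the iterates stay in $R$. Put $\varepsilon=(1-\eta)^T\in(0,1)$. The LL loop returns $\tilde\omega^T=(1-\varepsilon)s(\alpha)$, so on $R$,

$$
g=\nabla H,\qquad H=\tfrac12(\omega-s)^2-\tfrac\varepsilon2s^2 .
$$

At $z=(2t,t)$ we have $g=(-\varepsilon t/2,0)+\mathcal O(t^3)$ and $H=-\varepsilon t^2/2+\mathcal O(t^4)$. We can therefore choose $t_0\in(0,1)$ and $\delta\in(0,\varepsilon/16)$ such that $\langle G,g\rangle\ge\rho\|g\|^2$ for $0\le t\le t_0$, and $H\le-\delta$ for $t_0/2\le t\le t_0$. On this segment $\nu=0$ and $d=(2,1)$. For $\mu\le t_0/2$, the iterates follow the segment into

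$$
S=\{z\in R:H(z)\le-\delta\}.
$$

Since $H\ge0$ on $\partial R$, the compact set $S$ lies in the interior of $R$. The directions are bounded on $R$. For small $\mu$, a step from $S$ therefore stays in $R$, and by (6) it changes $H$ by at most $-\mu\rho\|\nabla H\|^2+\mathcal O(\mu^2)$.

The only critical values of $H$ are $0$ and $-\varepsilon/8$. Thus $\|\nabla H\|$ is bounded away from zero on $\{z\in R:-2\delta\le H\le-\delta\}$, and for small $\mu$ a step from this set decreases $H$. A step from the rest of $S$ increases $H$ by at most $\mathcal O(\mu^2)\le\delta$. So the iterates never leave $S$. ∎

Taking first $T$ and then $K$ large rules out, for this variant, any bound $\mathcal O(K^{-1/4}+\Gamma(T))$ with $\Gamma(T)\to0$.
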